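\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\U}{\mathcal U}

\begin{document}

\begin{frontmatter}

\title{An Elementary Proof of the Approximation Theorems for Controlled Semiautonomous Neural Ordinary Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short proof of the approximation theorems of Jha and George for controlled semiautonomous neural ordinary differential equations (controlled SA-NODEs). These state that the trajectories of a Lipschitz control-affine system can be approximated uniformly over bounded initial states and bounded controls, with error $\mathcal O(P^{-1/2}+Q^{-1/2})$ in the network widths when the fields have enough Sobolev regularity. We write each field as the mean of one random ReLU neuron and average independent copies of it. The uniform error is bounded by integrating along segments and counting the terms of one even moment. The proof needs no empirical process theory, no earlier theorem on neural networks, and no a priori bound on the neural trajectories. Preservation of approximate controllability follows by compactness.
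\end{abstract}

\end{frontmatter}

\section{Introduction}

\subsection{Neural ordinary differential equations}

A neural ordinary differential equation (NODE) is an ODE whose right-hand side is a neural network \cite{chen}. In the semiautonomous model of Li, Liu, Liverani and Zuazua \cite{LLLZ}, the network is shallow, its weights are constant, and time is one of its inputs. One asks how wide the network must be in order to follow the trajectories of a given system.

\subsection{Controlled semiautonomous neural ordinary differential equations}

Jha and George \cite{JG} studied this question for systems $\dot z=f(z,t)+G(z,t)u$. They replace $f$ and $G$ by ReLU networks of widths $P$ and $Q$ and leave the control $u$ unchanged. Their main result has a qualitative form, universal approximation \cite[Theorem~4.6]{JG}, and a quantitative form, the error bound $C(P^{-1/2}+Q^{-1/2})$ \cite[Theorem~4.8]{JG}. We prove both under the original hypotheses.

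One pair of networks has to serve all admissible controls, so the fields are approximated in the supremum norm. A variance computation gives the rate $P^{-1/2}$ only in $L^2$. The difficulty is to obtain it uniformly, without a logarithmic loss.

\subsection{Related literature}

In \cite{JG}, this difficulty is handled by quoting a scalar estimate from \cite{LLLZ}. That estimate rests on a theorem of Klusowski and Barron \cite[Theorem~2]{KB}, proved by stratified sampling, symmetrization and Dudley's entropy integral. The scalar networks and their affine corrections are then rescaled and merged into matrix-valued ones. A bootstrap lemma confines the neural trajectories, and the qualitative theorem uses a second external result, the density theorem in \cite{pinkus}.

If only the exponent $1/2$ is wanted, the shortest established route we know is symmetrization followed by the contraction principle for Rademacher processes. See \cite{EMWW}, and \cite[Theorem~6.5]{sonoda} for a recent vector-valued version. We use neither tool.

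Our argument borrows several ideas. Sampling neurons from a Fourier representation is due to Barron \cite{barron}, following Maurey, and Lemma~\ref{lem:mean} is a variant of the representation in \cite{KB}. Gonon, Grohs, Jentzen, Kofler and \v{S}i\v{s}ka \cite[Lemma~2.16]{GGJKS} bound uniform Monte Carlo errors of $C^1$ random fields through a Sobolev embedding. This is the closest precedent for Lemma~\ref{lem:sampling}. Sampling of networks in Banach spaces of type~2 is treated in \cite{SX,VW}; compare also \cite{zinn}. For ReLU neurons we reduce this approach to two direct computations, so that Khintchine's inequality and the theory of type are not needed either. Finally, applying Gr\"onwall's inequality with the Lipschitz constant of the network comes from the quantitative proofs in \cite{LLLZ,JG}.

\medskip
\noindent\textbf{Main contributions.}
The rate is not new. The proof is simplified in three ways.
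\begin{enumerate}
\item The uniform sampling estimate is proved from the fundamental theorem of calculus, H\"older's inequality and a count of indices.
\item A vector or matrix field is represented at once as the mean of a single bounded random neuron. There is no affine correction, and there are no scalar networks to merge.
\item Universal approximation is deduced from the rate by mollification. This removes both the density theorem and the bootstrap lemma.
\end{enumerate}

\noindent\textbf{Organization of the paper.}
Section~\ref{sec:framework} fixes the setting. Section~\ref{sec:approx} contains the whole proof of the two approximation theorems. Section~\ref{sec:control} treats controllability, and Section~\ref{sec:conclusion} concludes.

\section{Controlled SA-NODEs: Framework and Well-Posedness}
\label{sec:framework}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. Thus $\|Av\|\le\|A\|\,\|v\|$, and matrix spaces are Euclidean spaces. The activation is $\sigma(s)=\max\{s,0\}$, and $\bm\sigma$ applies it to each coordinate. For $v\in\R^d$ and a vector or matrix $W$ with $d$ rows, $W\circ v$ is obtained by multiplying the $\ell$th row of $W$ by $v_\ell$.

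As in \cite{JG}, Sobolev orders $k$ are integers. We use the standard extension theorem \cite[Chapter~VI, Theorem~5]{stein}: if $\Omega\subset\R^n$ is a bounded Lipschitz domain, every function in $H^k(\Omega)$ is the restriction of a function in $H^k(\R^n)$. For noninteger $k$, with $H^k(\Omega)$ defined by restriction, the proofs below are unchanged.

\subsection{Control-affine dynamical systems}

Fix $T>0$, $M>0$ and a compact set $K\subset\R^d$. Let $\U_M$ be the set of measurable $u:[0,T]\to\R^m$ with $\|u(t)\|\le M$ almost everywhere. The target system is
\begin{equation}\label{eq:true}
\dot z(t)=f(z(t),t)+G(z(t),t)u(t),\qquad z(0)=z_0,
\end{equation}
where $f:\R^d\times[0,T]\to\R^d$ and $G:\R^d\times[0,T]\to\R^{d\times m}$. The hypotheses of \cite{JG} are the following.

\begin{assumption}\label{ass:lip}
The fields $f$ and $G$ are continuous in $t$, and there is $L\ge0$ such that $f(\cdot,t)$ and $G(\cdot,t)$ are $L$-Lipschitz on $\R^d$ for every $t\in[0,T]$.
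\end{assumption}

\begin{assumption}\label{ass:sob}
For some $k>\frac{d+1}{2}+2$, the entries of $f$ and $G$ belong to $H^k_{\mathrm{loc}}(\R^d\times[0,T])$, that is, to $H^k(\{\|x\|<r\}\times(0,T))$ for every $r>0$.
\end{assumption}

Under Assumption~\ref{ass:lip} the fields are jointly continuous, and \eqref{eq:true} has a unique absolutely continuous solution $z_{z_0,u}$ on $[0,T]$.

\subsection{Controlled semiautonomous neural ODEs}

The controlled SA-NODE of widths $P$ and $Q$ is
\begin{equation}\label{eq:neural}
\dot y(t)=f_\Theta(y(t),t)+G_\Phi(y(t),t)u(t),\qquad y(0)=z_0,
\end{equation}
with
\begin{equation}\label{eq:networks}
\begin{aligned}
f_\Theta(y,t)&=\sum_{i=1}^P W_i\circ\bm\sigma(A_i^1y+A_i^2t+B_i),\\
G_\Phi(y,t)&=\sum_{j=1}^Q \widetilde W_j\circ\bm\sigma(\widetilde A_j^1y+\widetilde A_j^2t+\widetilde B_j).
\end{aligned}
\end{equation}
Here $A_i^1,\widetilde A_j^1\in\R^{d\times d}$ and $\widetilde W_j\in\R^{d\times m}$, and the other parameters lie in $\R^d$. These fields are globally Lipschitz, so \eqref{eq:neural} has a unique solution $y_{z_0,u}$ on $[0,T]$.

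By a \emph{neuron} we mean a map
\[
g(x)=w\,\sigma(\langle a,x\rangle-b),\qquad x,a\in\R^n,\quad b\in\R,\quad w\in\R^N.
\]
Let $n=d+1$ and $x=(y,t)$. A neuron with $w\in\R^d$ or $w\in\R^{d\times m}$ is a summand of \eqref{eq:networks} in which all $d$ arguments of $\bm\sigma$ are equal. It therefore suffices to build $f_\Theta$ from $P$ neurons and $G_\Phi$ from $Q$ neurons.

\section{Universal Approximation and Quantitative Estimates}
\label{sec:approx}

The proof has three ingredients:
\begin{itemize}
\item one Gr\"onwall estimate,
\item a representation of a field as the mean of a random neuron,
\item a uniform bound for the error of an empirical mean.
\end{itemize}
We prove the quantitative theorem first, since it implies the qualitative one.

\subsection{Stability and the reachable set}

\begin{lemma}[Stability]\label{lem:stab}
Let $f_1,G_1$ satisfy Assumption~\ref{ass:lip} with constant $L_1$. Let $u\in\U_M$, and let $y$ solve $\dot y=f_1(y,t)+G_1(y,t)u$. If $z$ is absolutely continuous and $\|\dot z-f_1(z,t)-G_1(z,t)u\|\le\delta$ almost everywhere on $[0,T]$, then
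\[
\sup_{t\in[0,T]}\|z(t)-y(t)\|\le\bigl(\|z(0)-y(0)\|+\delta T\bigr)e^{(1+M)L_1T}.
\]
\end{lemma}

\begin{proof}
We have $\|\dot z-\dot y\|\le\delta+(1+M)L_1\|z-y\|$ almost everywhere. Integrate and apply Gr\"onwall's inequality.
\end{proof}

Under Assumption~\ref{ass:lip}, compare $z_{z_0,u}$ with the zero curve, taking $\delta=\max_t(\|f(0,t)\|+M\|G(0,t)\|)$. This gives $r\ge1$ such that, for all $z_0\in K$, $u\in\U_M$ and $t\in[0,T]$,
\begin{equation}\label{eq:reach}
(z_{z_0,u}(t),t)\in\overline\Omega,\qquad \Omega:=\{x\in\R^d:\|x\|<r\}\times(0,T).
\end{equation}

\subsection{Approximation of the drift and control operators}

Fix $R>0$ and let $X=\{x\in\R^n:\|x\|\le R\}$. A random neuron is called \emph{$V$-bounded} if its parameters always satisfy
\[
\|w\|\le V,\qquad \|a\|\le1,\qquad |b|\le2R.
\]
Each of its realizations is $V$-Lipschitz on $\R^n$ and has norm at most $3RV$ on $X$.

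\begin{lemma}[Representation]\label{lem:mean}
Let $h\in H^k(\R^n;\R^N)$ with $k>n/2+2$, identified with its continuous representative. Then there are $V<\infty$ and a $V$-bounded random neuron $g$ such that $h(x)=\E g(x)$ for all $x\in X$.
\end{lemma}

\begin{proof}
Since $2(k-2)>n$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:fourier}
\Bigl(\int(1+\|\xi\|^2)\|\hat h\|\,d\xi\Bigr)^2
\le\int(1+\|\xi\|^2)^{2-k}d\xi\int(1+\|\xi\|^2)^{k}\|\hat h\|^2d\xi<\infty.
\end{equation}
We normalize the Fourier transform so that $h(x)=\int e^{\mathrm i\langle\xi,x\rangle}\hat h(\xi)\,d\xi$.

Two integrations by parts show that every $\psi\in C_c^2(\R)$ satisfies
\[
\psi(s)=\int\psi''(b)\,\sigma(s-b)\,db.
\]
Choose $\chi\in C_c^\infty(-2R,2R)$ equal to $1$ on $[-R,R]$. For $\xi\ne0$, put $a_\xi=\xi/\|\xi\|$ and $\psi_\xi(s)=\chi(s)e^{\mathrm i\|\xi\|s}$. Then $e^{\mathrm i\langle\xi,x\rangle}=\psi_\xi(\langle a_\xi,x\rangle)$ for $x\in X$. Since $h$ is real, it follows that on $X$
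\[
h(x)=\iint\omega(\xi,b)\,\sigma(\langle a_\xi,x\rangle-b)\,db\,d\xi,
\qquad \omega(\xi,b):=\operatorname{Re}\bigl(\psi_\xi''(b)\hat h(\xi)\bigr).
\]
The function $\psi_\xi''$ vanishes for $|b|\ge2R$ and is bounded by $C_R(1+\|\xi\|^2)$. Hence $V:=\iint\|\omega\|\,db\,d\xi$ is finite by \eqref{eq:fourier}. If $V=0$, take all parameters to be zero. Otherwise, draw $(\xi,b)$ with density $\|\omega\|/V$, and set $a=a_\xi$ and $w=V\omega/\|\omega\|$.
\end{proof}

The next lemma is the classical count behind the fourth-moment proof of the law of large numbers.

\begin{lemma}[Even moments]\label{lem:moment}
Let $Y_1,\dots,Y_P$ be independent copies of a random vector $Y$ in a Euclidean space, with $\|Y\|\le\beta$. Then
\[
\E\Bigl\|\frac1P\sum_{i=1}^PY_i-\E Y\Bigr\|^{2n}\le\Bigl(\frac{2n\beta}{\sqrt P}\Bigr)^{2n}.
\]
\end{lemma}

\begin{proof}
Put $Z_i=Y_i-\E Y$ and expand
\[
\E\Bigl\|\sum_{i}Z_i\Bigr\|^{2n}
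=\sum_{i_1,\dots,i_{2n}}\E\bigl[\langle Z_{i_1},Z_{i_2}\rangle\cdots\langle Z_{i_{2n-1}},Z_{i_{2n}}\rangle\bigr].
\]
By independence, a term vanishes if some index occurs in it exactly once. Every other term involves at most $n$ distinct indices. There are at most $P^nn^{2n}$ such terms: choose a list of $n$ indices, then fill each of the $2n$ positions from the list. Each term is at most $(2\beta)^{2n}$. Divide by $P^{2n}$.
\end{proof}

This bound applies to the derivative of a neuron as well as to its value, and that is what makes the next estimate uniform.

\begin{lemma}[Uniform sampling]\label{lem:sampling}
Let $g$ be a $V$-bounded random neuron. For every $P\ge1$ it has realizations $g_1,\dots,g_P$ such that
\[
\sup_{x\in X}\Bigl\|\frac1P\sum_{i=1}^Pg_i(x)-\E g(x)\Bigr\|\le\frac{14\,nRV}{\sqrt P}.
\]
\end{lemma}

\begin{proof}
Let $D(x)=wa^{\top}\mathbf 1_{\{\langle a,x\rangle>b\}}$, so that $\|D(x)\|\le V$. Take independent copies $(g_i,D_i)$ of $(g,D)$ and set
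\[
e=\frac1P\sum_{i=1}^Pg_i-\E g,\qquad J=\frac1P\sum_{i=1}^PD_i-\E D.
\]
Write $\|\varphi\|_*=\bigl(|X|^{-1}\int_X\|\varphi\|^{2n}\bigr)^{1/(2n)}$, where $|X|$ is the volume of $X$.

\medskip
\noindent\textbf{Step 1 (integration along segments).}
This step is the usual proof of Morrey's inequality. For all $x,v\in X$,
\[
e(v)-e(x)=\int_0^1J\bigl(x+s(v-x)\bigr)(v-x)\,ds.
\]
Indeed, the same identity holds for $(g,D)$ by the fundamental theorem of calculus, and it is preserved by sums and expectations. Averaging over $v\in X$ gives
\[
\|e(x)\|\le\|e\|_*+2R\int_0^1\frac1{|X|}\int_X\bigl\|J\bigl(x+s(v-x)\bigr)\bigr\|\,dv\,ds.
\]
For $0<s\le1$, the map $v\mapsto x+s(v-x)$ sends $X$ into $X$ and has Jacobian $s^n$. By H\"older's inequality and this change of variables, the inner average is at most $(s^{-n})^{1/(2n)}\|J\|_*=s^{-1/2}\|J\|_*$. Therefore
\begin{equation}\label{eq:morrey}
\sup_{x\in X}\|e(x)\|\le\|e\|_*+4R\|J\|_*.
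\end{equation}

\noindent\textbf{Step 2 (expectation).}
At each $x\in X$, apply Lemma~\ref{lem:moment} to $g(x)$ with $\beta=3RV$ and to $D(x)$ with $\beta=V$. Averaging over $x$ and using Jensen's inequality, we get
\[
\E\|e\|_*\le\frac{6nRV}{\sqrt P},\qquad \E\|J\|_*\le\frac{2nV}{\sqrt P}.
\]
The right-hand side of \eqref{eq:morrey} thus has mean at most $14nRV/\sqrt P$, so it is at most this number for some realization.
\end{proof}

\subsection{Quantitative approximation estimates}

\begin{theorem}[Quantitative approximation]\label{thm:rate}
Under Assumptions~\ref{ass:lip} and~\ref{ass:sob}, there is a constant $C=C(T,M,K,f,G)$ with the following property. For all $P,Q\ge1$ one can choose $(\Theta,\Phi)$ so that
\[
\sup_{t\in[0,T]}\|z_{z_0,u}(t)-y_{z_0,u}(t)\|\le C\Bigl(\frac1{\sqrt P}+\frac1{\sqrt Q}\Bigr)
\qquad\text{for all }z_0\in K,\ u\in\U_M.
\]
\end{theorem}

\begin{proof}
Take $\Omega$ from \eqref{eq:reach}, and put $n=d+1$ and $R=r+T$, so that $\overline\Omega\subset X$. Extend $f|_\Omega$ and $G|_\Omega$ to $H^k$ maps on $\R^n$. By continuity, the extensions agree with $f$ and $G$ on $\overline\Omega$. Apply Lemmas~\ref{lem:mean} and~\ref{lem:sampling} to each extension, and let $V$ be the larger of the two constants. It does not depend on $P$ or $Q$. We obtain $f_\Theta$ and $G_\Phi$, averages of $P$ and $Q$ neurons, with
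\[
\sup_{\overline\Omega}\|f-f_\Theta\|\le\frac{14nRV}{\sqrt P},\qquad
\sup_{\overline\Omega}\|G-G_\Phi\|\le\frac{14nRV}{\sqrt Q}.
\]
As averages of $V$-Lipschitz maps, both networks are $V$-Lipschitz on all of $\R^n$.

By \eqref{eq:reach}, every $z=z_{z_0,u}$ with $z_0\in K$ and $u\in\U_M$ satisfies
\[
\|\dot z-f_\Theta(z,t)-G_\Phi(z,t)u\|\le14nRV\Bigl(\frac1{\sqrt P}+\frac M{\sqrt Q}\Bigr)
\]
almost everywhere. Lemma~\ref{lem:stab} with $(f_1,G_1)=(f_\Theta,G_\Phi)$ gives the claim, with
\[
C=14(d+1)(1+M)RVT\,e^{(1+M)VT}.\qedhere
\]
\end{proof}

\begin{remark}
The Lipschitz bound on $f$ and $G$ was used only to know that the true trajectories exist and satisfy \eqref{eq:reach}. Hence the proof also covers the Duffing system $\dot z_1=z_2$, $\dot z_2=z_1-z_1^3-\gamma z_2+u$ with $\gamma>0$, which is simulated in \cite{JG} but violates Assumption~\ref{ass:lip}. Its energy $\frac12z_2^2+\frac14(z_1^2-1)^2$ has derivative $uz_2-\gamma z_2^2\le M^2/(4\gamma)$, and \eqref{eq:reach} follows.
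\end{remark}

\begin{remark}
Assumption~\ref{ass:sob} can be replaced by finiteness of the Barron norms. Suppose that $h(x)=\int w\,\sigma(\langle a,x\rangle-b)\,d\mu(w,a,b)$ on $\overline\Omega$, where $\mu$ is a positive measure and $0<V:=\int\|w\|(\|a\|+|b|)\,d\mu<\infty$. Such representations of the entries of $h$ add up to one of $h$. By homogeneity of $\sigma$ we may assume $\|a\|+|b|=1$. Drawing from $\|w\|\,d\mu/V$ and replacing $w$ by $Vw/\|w\|$ gives a $V$-bounded random neuron with mean $h$ on $\overline\Omega$. This takes the place of Lemma~\ref{lem:mean}.
\end{remark}

\subsection{Qualitative convergence}

\begin{theorem}[Universal approximation]\label{thm:uap}
Let Assumption~\ref{ass:lip} hold and let $\varepsilon>0$. For all sufficiently large $P$ and $Q$ one can choose $(\Theta,\Phi)$ so that
\[
\sup_{t\in[0,T]}\|z_{z_0,u}(t)-y_{z_0,u}(t)\|\le\varepsilon
\qquad\text{for all }z_0\in K,\ u\in\U_M.
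\]
\end{theorem}

\begin{proof}
Extend $f$ and $G$ to $t<0$ and $t>T$ by their values at $t=0$ and $t=T$. Convolve them with a smooth probability density on $\R^{d+1}$ supported in the ball of radius $\eta$ about the origin. The resulting fields $f_\eta,G_\eta$ are smooth and $L$-Lipschitz in the state, and they converge to $f,G$ uniformly on $\overline\Omega$ as $\eta\to0$. Let $z^\eta_{z_0,u}$ denote their trajectories. By \eqref{eq:reach} and Lemma~\ref{lem:stab} with $(f_1,G_1)=(f_\eta,G_\eta)$,
\[
\|z_{z_0,u}(t)-z^\eta_{z_0,u}(t)\|
\le Te^{(1+M)LT}\sup_{\overline\Omega}\bigl(\|f-f_\eta\|+M\|G-G_\eta\|\bigr).
\]
Fix $\eta$ so that the right-hand side is at most $\varepsilon/2$. The pair $(f_\eta,G_\eta)$ satisfies both assumptions. For large $P$ and $Q$, Theorem~\ref{thm:rate} therefore gives a controlled SA-NODE whose trajectories stay within $\varepsilon/2$ of $z^\eta_{z_0,u}$ for all $z_0\in K$ and $u\in\U_M$. Add the two errors.
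\end{proof}

\begin{remark}
Reading $A_i^2t+B_i$ and $\widetilde A_j^2t+\widetilde B_j$ as time-dependent biases, we also recover the theorem for controlled vanilla NODEs \cite[Theorem~3.3]{JG}.
\end{remark}

\section{Controllability of Controlled SA-NODEs}
\label{sec:control}

We finish with the controllability result \cite[Theorem~5.1]{JG}. The argument in \cite{JG} selects the network after the endpoints. A finite covering makes one network work for all endpoints in $K$.

\begin{definition}
System \eqref{eq:true} is \emph{approximately controllable} on $[0,T]$ if, for each $z_0\in\R^d$, the set $\{z_{z_0,u}(T):u\in L^\infty(0,T;\R^m)\}$ is dense in $\R^d$.
\end{definition}

\begin{theorem}[Preservation of approximate controllability]
Let Assumption~\ref{ass:lip} hold and let \eqref{eq:true} be approximately controllable on $[0,T]$. For every compact $K\subset\R^d$ and every $\varepsilon>0$, there are $M>0$ and a controlled SA-NODE with the following property: for all $z_0,z_1\in K$, some $u\in\U_M$ satisfies $\|y_{z_0,u}(T)-z_1\|<\varepsilon$.
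\end{theorem}

\begin{proof}
For a bounded control $u$, let
\[
O_u=\{(z_0,z_1)\in\R^d\times\R^d:\|z_{z_0,u}(T)-z_1\|<\varepsilon/2\}.
\]
These sets are open by Lemma~\ref{lem:stab} with $\delta=0$, and they cover $K\times K$ by hypothesis. Take a finite subcover, and choose $M$ so that its controls lie in $\U_M$. Apply Theorem~\ref{thm:uap} with this $M$ and accuracy $\varepsilon/2$, and use the triangle inequality.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Both approximation theorems for controlled SA-NODEs follow from writing a Sobolev field as the mean of a random neuron with bounded derivative. That one bound gives the uniform sampling rate and also a Gr\"onwall constant independent of the widths. We have not sought the best estimates: contraction arguments avoid the factor $n$ in Lemma~\ref{lem:sampling} \cite{sonoda}, and finer sampling improves the exponent by an amount of order $1/n$ \cite{KB,siegel}. Neither refinement is needed for the theorems of \cite{JG}.

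\end{document}
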